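# Finite Sample Identification of a Hidden Bernoulli Autoregressive Network from One Neighborhood

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the first-order Bernoulli Autoregressive (BAR) model on an unknown undirected network of bounded degree, when only one node and its neighbors are observed. Under a positive definiteness condition and a generic separation condition, a single passive trajectory determines the number of nodes, the entire graph and all the parameters. If every node lies within distance $r$ of the observed node, the minimax sample complexity is $e^{\Theta(r^2)}$. For networks with $p$ nodes and logarithmic radius this is $p^{\Theta(\log p)}$, and a spectral estimator attains it in quasi-polynomial time.**

***Index Terms*— Bernoulli autoregressive model, Hidden nodes, Network identification, Sample complexity**

## I. Introduction

Finite-sample system identification asks how long a trajectory must be before a model can be trusted. For Linear Time Invariant (LTI) systems there are answers both when the state is observed [3] and when only an output is observed [4]. In the second case, the state matrix is determined only up to a change of basis. When the system is a network, this ambiguity erases the hidden part of the graph.

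The Bernoulli Autoregressive (BAR) model [2] is a discrete counterpart of an LTI network. Each of $p$ nodes carries a binary state, updated by

$$X_i(t+1)\sim \mathrm{Ber}\big(a_i^\top X(t)+b_iW_i(t+1)\big),\tag{1}$$

with independent noises $W_i(t)\sim\mathrm{Ber}(\rho_{w_i})$. Xie, Katselis, Beck and Srikant [1] proved that polynomially many samples suffice to estimate its parameters, although the chain has $2^p$ states. Their estimator reads every node, as do those for related autoregressive and voter models [5]–[7]. In social and biological networks, however, most nodes cannot be measured, and even their number may be unknown.

Work on hidden nodes usually assumes a known graph or a suitably placed set of sensors. For linear dynamic networks, identifiability from partial measurements is impossible without knowledge of the topology [8]. Nonlinearity reduces the number of nodes that must be measured [9], [10], but those results concern a known graph and exact data. A graph can be recovered from exact random walk data if the observed set satisfies a geometric condition [11]. In the quantum setting, a single probe can learn a Hamiltonian with a known interaction graph [12], [13]. General methods for hidden Markov models [14] would have to work here with $2^p$ hidden states.

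In this note, we show that an undirected BAR network can be identified completely by watching one node and its neighbors, and we determine the cost. No input is applied, and neither the graph nor $p$ is known. If all nodes are within distance $r$ of the observed node, then

$$T=e^{O(r^2)}\epsilon^{-2}\log(2/\delta)$$

samples give the exact graph and all parameters to accuracy $\epsilon$, with probability $1-\delta$ (Theorem 1). Conversely, every estimator needs $e^{\Omega(r^2)}$ samples in the worst case (Theorem 2). Thus a constant number of sensors identifies a bounded-degree expander from $p^{O(\log p)}$ samples, and no polynomial bound holds over networks of logarithmic radius.

The result depends on the discreteness of the state. In a linear network with isotropic Gaussian noise, rotating the hidden coordinates leaves the observed law unchanged. In the BAR model, a product of observed states evolves backward in time like a collection of random walks, and two walks interact when they meet at a node. These collisions single out the basis of the nodes.

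## II. Preliminaries

Let $A=[a_1,\dots,a_p]^\top$ have nonnegative entries, let $c_i=b_i\rho_{w_i}$, and put $\boldsymbol\Theta=[A,c]$. Given $\mathcal F_t=\sigma(X(0),\dots,X(t))$, the variables $X_i(t+1)$ are independent with means $a_i^\top X(t)+c_i$. Distinct nodes $i,j$ are neighbors if $a_{ij}>0$.

Let $\mathcal B_k$ and $\mathcal S_k$ be the sets of nodes at distance at most $k$ and exactly $k$ from node 1, with $\mathcal B_{-1}=\emptyset$. The data are

$$\{X_i(t): i\in\mathcal B_1,\ 0\le t\le T\}.$$

For $j\in\mathcal S_k$, let $\beta_j=(A^k)_{1j}$. This is the total weight of the shortest paths from 1 to $j$.

For an integer $r\ge1$ and $\gamma\in(0,1)$, the class $\mathcal C(r,\gamma)$ consists of the models, of any size $p$, that satisfy the following conditions.

- **(A1)** $A$ is symmetric, its nonzero entries are at least $\gamma$, and $\mathcal B_r=[p]$.
- **(A2)** $c_i\ge\gamma$ and $\|a_i\|_1+c_i\le1-\gamma$ for all $i$.
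- **(A3)** $A\succeq\gamma I$.
- **(A4)** $|\beta_i-\beta_j|\ge\gamma^r$ for distinct nodes $i,j$ in the same $\mathcal S_k$.

Condition (A2) is the noise condition of [1, Lemma 2]. Condition (A3) holds when each self-weight exceeds the sum of the other weights in its row by $\gamma$. We will see that (A4) is generic, and that neither (A3) nor (A4) can be dropped.

Throughout, constants in $O(\cdot)$ depend only on $\gamma$, and $\|\cdot\|$ is the Euclidean or spectral norm. Each row of $A$ has at most $1/\gamma$ nonzero entries, including the diagonal one, so $p\le\gamma^{-r}$. Also $\beta_j\ge\gamma^r$ and $\|A\|\le1-2\gamma$.

Write $s(t)=2X(t)-\mathbf 1$. Let $m$ be its stationary mean and put $\xi(t)=s(t)-m$. Then

$$E[\xi(t+1)\mid\mathcal F_t]=A\xi(t),\qquad \xi_i^2=1-m_i^2-2m_i\xi_i,\qquad c=\tfrac12(I-A)(m+\mathbf 1).\tag{2}$$

The conditional mean $\mu(t)=E[s_1(t)\mid\mathcal F_{t-1}]$ is a function of the observed states at time $t-1$. Define

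$$V(t)=\frac{s_1(t)}{1+s_1(t)\mu(t)}.$$

Then $|V(t)|\le1/(2\gamma)$, and

$$E[V(t)\mid\mathcal F_{t-1}]=0,\qquad E[V(t)\xi_1(t)\mid\mathcal F_{t-1}]=1.\tag{3}$$

We next describe two colliding walks. Let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero. For $u\in\mathbb R^p$, define

$$Q_0^+(u)=e_1u^\top+ue_1^\top,\qquad Q_n(u)=\mathrm{off}\big(Q_n^+(u)\big),\qquad Q_{n+1}^+(u)=AQ_n(u)A.\tag{4}$$

Let $q_n(u)$ be the diagonal removed at step $n$. For $1\le k\le r$, define $p\times p$ matrices by

$$C_ku=Q_{2k}(u)e_1,\qquad K_k=AC_kA.$$

A *word* $w$ is a string in the letters $A,K_1,\dots,K_r$, and it also denotes their product. The letter $A$ has length 1, the letter $K_k$ has length $2k+2$, and $|w|$ is the total length. Since the letters have distinct lengths, at most $2^n$ words have length at most $n$. To each word we attach a statistic:

$$Z_\emptyset(t)=s_1(t),\qquad Z_{Aw}(t)=Z_w(t+1),$$
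$$Z_{K_kw}(t)=V(t+1)\,s_1(t+2k+1)\,Z_w(t+2k+2).\tag{5}$$

Thus $Z_w(t)$ is a function of the observed states at times $t,\dots,t+|w|$.

## III. Main Results

The estimator rests on three propositions, which are proved in the Appendix. The first shows that the numbers $g_w=e_1^\top we_1$ are moments of the data.

*Proposition 1:* There are constants $\zeta_w$, with $\zeta_\emptyset=m_1$, such that

$$E[Z_w(t)\mid\mathcal F_t]=(we_1)^\top\xi(t)+\zeta_w,\qquad E[V(t)Z_w(t)\mid\mathcal F_{t-1}]=g_w.\tag{6}$$

Moreover, define $\psi_k\in\mathbb R^p$ by $\psi_k^\top u=\sum_{n=0}^{2k}\sum_i(A^{2k-n})_{1i}\,q_n(u)_i\,m_i$. Then

$$(Awe_1)^\top\psi_k=m_1e_1^\top A^{2k+1}we_1+(A^{2k})_{11}\zeta_w-\zeta_{K_kw}.\tag{7}$$

The second proposition isolates one layer of the network. Define $C_k^\circ$ in the same way as $C_k$, but remove in (4) only the diagonal entries indexed by $\mathcal B_{k-1}$. Let $R_n$ be the inverse of the principal submatrix of $A$ on $[p]\setminus\mathcal B_n$, padded with zeros. Put $P_k=R_0R_1\cdots R_{k-1}$.

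*Proposition 2:* The matrices $C_k$ and $C_k^\circ$ are symmetric with norm at most 1, and

$$\tfrac12P_k^\top(C_k^\circ-C_k)P_k=D_k,\qquad\text{where } D_k=\sum_{j\in\mathcal S_k}\beta_j^2e_je_j^\top.\tag{8}$$

In addition, for $j\in\mathcal S_k$,

$$\psi_k^\top P_ke_j=2\beta_j^2m_j+\sum_{n=0}^{2k}\sum_{i\in\mathcal B_{k-1}}(A^{2k-n})_{1i}\,q_n(P_ke_j)_i\,m_i.\tag{9}$$

The left side of (8) can be evaluated in any orthonormal coordinates from $A$, $K_k$ and the vectors $e_i$, $i\in\mathcal B_{k-1}$. Indeed, $C_k=A^{-1}K_kA^{-1}$. With $E_n=\sum_{i\in\mathcal B_n}e_ie_i^\top$, the matrix $R_n$ and the partial removal of the diagonal are given by

$$R_n=\big((I-E_n)A(I-E_n)+E_n\big)^{-1}-E_n,\qquad Q\mapsto Q-\sum_{i\in\mathcal B_{k-1}}(e_i^\top Qe_i)e_ie_i^\top.\tag{10}$$

By (A4), the eigenvectors of $D_k$ then reveal the nodes of the next layer.

The third proposition shows that short words reach every direction of $\mathbb R^p$. Powers of $A$ alone would need length at least $p-1$.

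*Proposition 3:* There is an integer $L=L(r,\gamma)=O(r^2)$, with $L\ge2r+2$, such that the matrix $\Phi$ with rows $(we_1)^\top$, $|w|\le L$, satisfies

$$\lambda_{min}(\Phi^\top\Phi)\ge e^{-L}.$$

We can now define the estimator. It uses only the data, $r$ and $\gamma$.

1. **Moments.** For each configuration of $\mathcal B_1$, estimate $\mu$ by the average of the values of $s_1$ that follow this configuration. This gives $\hat V$ and $\hat Z_w$. For $|w|\le3L$, let $\hat g_w$ and $\hat\zeta_w$ be the averages of $\hat V(t)\hat Z_w(t)$ and $\hat Z_w(t)$ over $1\le t\le T-3L$.

2. **Realization.** Write $\bar v$ for the reversal of a word $v$. Form $\hat H=[\hat g_{\bar vw}]$ and, for each letter $M$, $\hat H_M=[\hat g_{\bar vMw}]$, indexed by $|v|,|w|\le L$. Symmetrize these matrices. Let $\hat p$ be the number of eigenvalues of $\hat H$ above $e^{-L}/2$. Let $J$ have the rows $\lambda^{-1/2}x^\top$, where $(\lambda,x)$ runs over the corresponding orthonormal eigenpairs. Put $\tilde M=J\hat H_MJ^\top$ and $\tilde e_1=J\hat H_{:,\emptyset}$.

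3. **Nodes.** For $k=1,\dots,r$, evaluate the left side of (8) from $\tilde A$, $\tilde K_k$ and the vectors $\tilde e_i$ found so far, using (10). Add its unit eigenvectors with eigenvalues above $\gamma^{2r}/2$ as the vectors of layer $k$. At the end, put $\hat a_{ij}=|\tilde e_i^\top\tilde A\tilde e_j|$, and set entries below $\gamma/2$ to zero.

4. **Offsets.** Substitute $\hat A$, $\hat\zeta_w$ and $\hat m_1=\hat\zeta_\emptyset$ in (7), for $|w|\le L$, and solve for each $\psi_k$ by least squares. Solve (9) layer by layer for $\hat m$, and obtain $\hat c$ from (2).

The work consists of $Te^{O(r^2)}$ arithmetic operations and $O(r)$ eigendecompositions of size $e^{O(r^2)}$. The statistical error of Step 1 is bounded in the Appendix as follows.

*Proposition 4:* For any initial distribution and $\delta\in(0,1)$, if $T\ge e^{O(r^2)}\log(2/\delta)$, then with probability at least $1-\delta$,

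$$\eta:=\max_{|w|\le3L}\max\{|\hat g_w-g_w|,\ |\hat\zeta_w-\zeta_w|\}\le e^{O(r^2)}\sqrt{\frac{\log(2/\delta)}{T}}.$$

We now state the upper bound.

***Theorem 1:*** *There is a constant $\kappa=\kappa(\gamma)$ with the following property. Let $\boldsymbol\Theta\in\mathcal C(r,\gamma)$, let $X(0)$ have any distribution, and let $\epsilon,\delta\in(0,1)$. If*

$$T\ge e^{\kappa r^2}\epsilon^{-2}\log(2/\delta),$$

*then with probability at least $1-\delta$ we have $\hat p=p$ and, after a relabeling of the nodes $2,\dots,p$,*

$$\mathrm{supp}(\hat A)=\mathrm{supp}(A),\qquad \|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F<\epsilon.$$

*Proof:* We show that Steps 2–4 multiply $\eta$ by at most $e^{O(r^2)}$. The theorem then follows from Proposition 4. Taking $\kappa$ large also makes each perturbation below as small as required.

*Step 2.* All letters are symmetric, so the exact matrices are $H=\Phi\Phi^\top$ and $H_M=\Phi M\Phi^\top$. Their estimates have spectral error at most $2^L\eta$. Proposition 3 and Weyl's inequality give $\hat p=p$. Since $J\hat HJ^\top=I$ and $\|J\|^2\le2e^L$,

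$$\|(J\Phi)(J\Phi)^\top-I\|\le2e^L2^L\eta.$$

By the polar decomposition, the square matrix $J\Phi$ is within this distance of an orthogonal matrix $U$. Also $H_{:,\emptyset}=\Phi e_1$. Hence $\tilde M$ and $\tilde e_1$ are within $\eta_0=e^{O(r^2)}\eta$ of $UMU^\top$ and $Ue_1$.

*Step 3.* Suppose that the vectors $\tilde e_i$, $i\in\mathcal B_{k-1}$, are within $\eta_{k-1}\ge\eta_0$ of $\pm Ue_i$. The signs do not affect (10), and the matrices inverted in the exact formulas are bounded below by $\gamma I$. The left side of (8) is therefore a difference of two compositions of $O(r)$ linear maps, each of norm $O(1)$ and each computed with error $O(p\eta_{k-1})$. Here maps on matrices act in the Frobenius norm. We thus obtain $UD_kU^\top$ with error $e^{O(r)}\eta_{k-1}$.

By (A4), the nonzero eigenvalues of $D_k$ are simple and at distance at least $\Delta=\gamma^{2r}$ from each other and from zero. Weyl's inequality shows that exactly $|\mathcal S_k|$ vectors are added. By the Davis–Kahan theorem [15, Corollary 1], a symmetric perturbation of norm $\tau$ moves each of these unit eigenvectors, up to sign, by at most $2^{3/2}\tau/\Delta$. So we can take $\eta_k=e^{O(r)}\eta_{k-1}$, and $\eta_r=e^{O(r^2)}\eta$. Thresholding then gives the exact support, and $\|\hat A-A\|_F\le e^{O(r^2)}\eta$.

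*Step 4.* The system (7) has matrix $\Phi A$, whose least singular value is at least $\gamma e^{-L/2}$. This matrix and the right side have norm $e^{O(r^2)}$ and are computed with error $e^{O(r^2)}\eta$. Hence $\psi_k$ is also computed with error $e^{O(r^2)}\eta$. In (9), the coefficient of $m_j$ is at least $2\gamma^{2r}$. The other coefficients have absolute sum $e^{O(r)}$, because $\|q_n(u)\|\le2\|u\|$ and $\|P_k\|\le\gamma^{-k}$. Each of the $r$ layers therefore multiplies the error by $e^{O(r)}$, and $\|\hat c-c\|\le e^{O(r^2)}\eta$. ∎

The exponent $r^2$ is optimal, even for recovering only the graph and with unlimited computation.

***Theorem 2:*** *Let $r\ge32$ and $\gamma\le10^{-4}$. The class $\mathcal C(r,\gamma)$ contains two models on trees of maximum degree three, with the same number of nodes $p\in[2^{r-2},2^r]$, whose graphs differ under every relabeling of the nodes $2,\dots,p$ and which have the following property. Start both from the uniform distribution, or both from stationarity. If*

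$$T<2^{r^2/4},$$

*then every estimator returns a wrong graph with probability at least $1/3$ on one of the two models. If (A4) is not required, there is such a pair for which this holds whenever $T<2^{\sqrt p/2}$.*

The proof is in the Appendix. The bound is a worst-case one, and the construction uses edge weights that differ by an inverse polynomial in $p$.

Several ingredients come from earlier work. Recursion (4) is a form of the random walk duality of the voter model [16], and $V$ is an inverse probability weight. Step 2 is the Ho–Kalman algorithm [17] in its version for noncommuting matrices [18], with a perturbation analysis in the spirit of [4], [14]. The idea that nonlinear interactions can locate points in an inverse problem is familiar from wave equations [19]. The trees in Theorem 2 use a substitution of Prouhet–Thue–Morse type. To our knowledge, the identity (8), Proposition 3 and the two theorems are new.

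Finally, we show that (A4) is generic.

*Lemma 1:* Fix a graph. Draw its edge weights independently from densities bounded by $\gamma^{-r}$, in such a way that (A1)–(A3) always hold. Then the model belongs to $\mathcal C(r,\gamma^5)$ with probability at least $1-\gamma^r$.

For example, take any connected graph of maximum degree $d$, with $a_{ii}=1/2$, $c_i=1/8$ and edge weights uniform on $[\frac1{8d},\frac1{4d}]$. The lemma applies with $\gamma=1/(8d)$.

*Remark 1:* Condition (A3) cannot be dropped. Let node 2 be the only neighbor of node 1, attach hidden leaves without self-weights to node 2, and choose $c$ so that $m=0$. Summing out the leaves shows that the stationary observed law depends on them only through $\sum_ja_{2j}^2$. One leaf of weight $5a$ is then indistinguishable from two leaves of weights $3a$ and $4a$.

*Remark 2:* Suppose that the noise $W_1$ in (1) is a recorded input, with $b_1$ and $\rho=\rho_{w_1}$ known and $b_1\rho(1-\rho)\ge\gamma$. Include its past in $\mathcal F_t$. Then $V(t)=(W_1(t)-\rho)/(2b_1\rho(1-\rho))$ satisfies (3), and the same proof gives Theorem 1 with node 1 as the only observed node.

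## IV. Conclusion

An undirected BAR network satisfying (A1)–(A4) can be reconstructed from the passive trajectory of one neighborhood, and the minimax sample complexity is $e^{\Theta(r^2)}$. The proof uses the symmetry of $A$, and general directed networks remain open. It is also open whether typical weights allow a smaller exponent than the worst case.

## Appendix

### A. Proof of Proposition 1

Let $f(\xi)=\frac12\xi^\top Q\xi+h^\top\xi+\text{const}$, where $Q$ is symmetric with zero diagonal. Then $f$ is affine in each coordinate. Conditional independence, (2) and (3) give

$$E[f(\xi(t+1))\mid\mathcal F_t]=f(A\xi(t)),\qquad E[V(t+1)f(\xi(t+1))\mid\mathcal F_t]=(AQe_1)^\top\xi(t)+h_1.\tag{11}$$

For a symmetric matrix $Q^+$ with diagonal $q$, (2) also gives, on the state space,

$$\tfrac12\xi^\top Q^+\xi=\tfrac12\xi^\top\mathrm{off}(Q^+)\xi-\sum_iq_im_i\xi_i+\text{const}.\tag{12}$$

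We prove the first identity in (6) by induction on $w$. It holds for the empty word, and it passes from $w$ to $Aw$ with $\zeta_{Aw}=\zeta_w$.

For the word $K_kw$, put $u=Awe_1$. Given $\mathcal F_{t+2k+1}$, the product of the last two factors in (5) has mean

$$(\xi_1+m_1)(u^\top\xi+\zeta_w)=\tfrac12\xi^\top Q_0^+(u)\xi+(m_1u+\zeta_we_1)^\top\xi+\text{const},$$

where $\xi=\xi(t+2k+1)$. Apply (12), and then alternate $2k$ times between the first identity in (11) and (12). The conditional mean given $\mathcal F_{t+1}$ is $f(\xi(t+1))$, with

$$Q=Q_{2k}(u),\qquad h=A^{2k}(m_1u+\zeta_we_1)-\sum_{n=0}^{2k}A^{2k-n}\mathrm{diag}(q_n(u))\,m.$$

The second identity in (11) now gives $E[Z_{K_kw}(t)\mid\mathcal F_t]=(K_kwe_1)^\top\xi(t)+h_1$. Setting $\zeta_{K_kw}=h_1$ completes the induction and proves (7). The second identity in (6) follows from (11) with $Q=0$. ∎

### B. Proof of Proposition 2

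The map $\mathrm{off}$ is an orthogonal projection for the Frobenius inner product. Hence $Q\mapsto\mathrm{off}(AQA)$ is a self-adjoint contraction on the symmetric matrices with zero diagonal. It follows that

$$v^\top C_ku=\tfrac12\langle Q_0(v),Q_{2k}(u)\rangle=\tfrac12\langle Q_k(v),Q_k(u)\rangle.\tag{13}$$

Since $\|Q_0(u)\|_F\le\sqrt2\|u\|$, the matrix $C_k$ is symmetric with norm at most 1. Also $\|q_n(u)\|\le\|Q_n^+(u)\|_F\le2\|u\|$. Unrolling (4) gives

$$Q_n^+(u)=(A^ne_1)(A^nu)^\top+(A^nu)(A^ne_1)^\top-\sum_{l<n}A^{n-l}\mathrm{diag}(q_l(u))A^{n-l}.\tag{14}$$

All of this also holds for the recursion defining $C_k^\circ$, whose terms we mark with $\circ$.

By (14) and induction, $q_n(u)$ is supported in $\mathcal B_n$. The two recursions therefore agree before step $k$, and

$$Q_k^\circ(u)=Q_k(u)+\sum_{j\in\mathcal S_k}q_k(u)_je_je_j^\top.$$

Diagonal matrices are orthogonal to matrices with zero diagonal, so (13) yields

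$$v^\top(C_k^\circ-C_k)u=\tfrac12\sum_{j\in\mathcal S_k}q_k(v)_j\,q_k(u)_j.\tag{15}$$

We claim that

$$q_k(P_ku)_j=2\beta_ju_j\qquad\text{for } j\in\mathcal S_k.\tag{16}$$

Put $v_k=u$ and $v_n=R_nv_{n+1}$ for $n<k$, so that $v_0=P_ku$. For $n<k$, the vector $v_n$ vanishes on $\mathcal B_n$, and $Av_n-v_{n+1}$ is supported in $\mathcal B_n$. By induction, $A^nv_0-v_n$ is supported in $\mathcal B_{n-1}$ for all $n\le k$.

Now fix $n\le k$, and suppose that $q_l(v_0)$ is supported in $\mathcal B_{l-1}$ for every $l<n$. The sum in (14) then has zero diagonal outside $\mathcal B_{n-1}$, so

$$q_n(v_0)_j=2(A^ne_1)_j(v_n)_j\qquad\text{for } j\notin\mathcal B_{n-1}.$$

For $n<k$ this is zero, because $A^ne_1$ is supported in $\mathcal B_n$, where $v_n$ vanishes. The induction therefore continues up to $n=k$, where it gives (16).

Equations (15) and (16) prove (8). In the sum defining $\psi_k$, a term $(n,i)$ vanishes unless $i\in\mathcal B_n\cap\mathcal B_{2k-n}$. Outside $\mathcal B_{k-1}$, this leaves only $n=k$ and $i\in\mathcal S_k$. Hence (16) proves (9). ∎

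### C. Proof of Proposition 3

We first represent each $e_j$ exactly, allowing the extra letter $A^{-1}$ of length 1. We then remove this letter.

Put $\Lambda=2/\gamma$, and define

$$\|v\|_*=\inf\Big\{\sum_w|\alpha_w|\Lambda^{|w|}:\ v=\sum_w\alpha_w\,we_1\Big\}\in[0,\infty],$$

where the sums are finite and run over words in the enlarged alphabet. This function is subadditive and homogeneous, and $\|wv\|_*\le\Lambda^{|w|}\|v\|_*$. Let $M_k=\max_{j\in\mathcal B_k}\|e_j\|_*$. Since $\|w\|\le\gamma^{-|w|}$, we have $\|v\|\le\|v\|_*$ and $M_0=1$. We show that

$$M_k\le e^{O(r)}M_{k-1}.\tag{17}$$

Assume that $M_{k-1}<\infty$, and put $\mathcal N(v)=\|v\|_*+\sqrt p\,M_{k-1}\|v\|$. Every vector $y$ supported in $\mathcal B_{k-1}$ satisfies $\|y\|_*\le\sqrt p\,M_{k-1}\|y\|$. We bound the effect on $\mathcal N$ of each factor in (8).

- For $n<k$, we have $R_nv=A^{-1}(v+y)$, where $y=AR_nv-v$ is supported in $\mathcal B_n$ and $\|y\|\le\Lambda\|v\|$. Since $\|R_n\|\le1/\gamma$, this gives $\mathcal N(R_nv)\le2\Lambda^2\mathcal N(v)$.

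- Since $C_k=A^{-1}K_kA^{-1}$ and $\|C_k\|\le1$, we have $\mathcal N(C_kv)\le\Lambda^{2k+4}\mathcal N(v)$.

- By (14),
$$C_k^\circ v=(A^{2k}v)_1A^{2k}e_1+(A^{2k})_{11}A^{2k}v-\sum_{n=0}^{2k}A^{2k-n}y_n,$$
where $y_n=\mathrm{diag}(q_n^\circ(v))A^{2k-n}e_1$ is supported in $\mathcal B_{k-1}$ and $\|y_n\|\le2\|v\|$. Hence $\mathcal N(C_k^\circ v)\le e^{O(r)}\mathcal N(v)$.

The matrices $R_n$ are symmetric, so (8) gives $\mathcal N(D_kv)\le e^{O(r)}\mathcal N(v)$.

Given $j\in\mathcal S_k$, choose a neighbor $i\in\mathcal S_{k-1}$, and let $\mathcal J$ be the set of neighbors of $i$ in $\mathcal S_k$. Since $D_kAe_i=\sum_{l\in\mathcal J}\beta_l^2a_{li}e_l$,

$$e_j=\frac{1}{\beta_j^2a_{ji}}\prod_{l\in\mathcal J\setminus\{j\}}\frac{D_k-\beta_l^2I}{\beta_j^2-\beta_l^2}\;D_kAe_i.$$

There are at most $1/\gamma$ factors involving $D_k$, and each denominator has absolute value at least $\gamma^{2r+1}$. Moreover, $\mathcal N(Ae_i)\le(\Lambda+\sqrt p)M_{k-1}$. This proves (17), and hence $M_r\le e^{O(r^2)}$.

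To remove $A^{-1}$, fix a representation of $e_j$ with $\sum_w|\alpha_w|\Lambda^{|w|}\le2M_r$. Let $x=1-\gamma/2$, and let $N$ be a positive integer. We discard each word with $|w|>N$, which has norm at most $\gamma^{-|w|}\le x^N\Lambda^{|w|}$.

In every other word, replace each $A^{-1}$ by $\sum_{n\ge0}(I-A)^n$, and keep the terms of *total* degree at most $N$ in $I-A$. Let $d_n$ be the number of terms of total degree $n$. Then $\sum_nd_nx^n\le\Lambda^{|w|}$. Since $\|I-A\|\le1-\gamma\le x^2$ and the ordinary letters have norm at most 1, the omitted terms have total norm at most $x^N\Lambda^{|w|}$. The retained terms expand into ordinary words of length at most $2N$, whose coefficients have absolute sum at most

$$\sum_{n\le N}d_n2^n\le4^N\Lambda^{|w|}.$$

Thus $e_j$ is within $2x^NM_r$ of a combination of vectors $we_1$, over ordinary words with $|w|\le2N$, whose coefficients have absolute sum at most $2\cdot4^NM_r$.

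Choose $N=O(r^2)$ so that $2x^NM_r\le1/(2\sqrt p)$. Every unit vector $y$ has a coordinate with $|y_j|\ge1/\sqrt p$. Therefore

$$\max_{|w|\le2N}|y^\top we_1|\ge\frac{1}{4^{N+1}\sqrt p\,M_r}\ge e^{-O(r^2)}.$$

Adding rows to $\Phi$ cannot decrease $\lambda_{min}(\Phi^\top\Phi)$, so a sufficiently large $L=O(r^2)$ gives the result. ∎

### D. Proof of Proposition 4

We use the Azuma–Hoeffding inequality: a sum of $n$ martingale differences bounded by $B$ exceeds $B\sqrt{2n\log(2/\delta')}$ in absolute value with probability at most $\delta'$. It is applied $e^{O(r^2)}$ times below, so we take $\delta'=\delta e^{-O(r^2)}$. Put $\tau=\sqrt{\log(2/\delta')/T}$.

By (A2), each configuration of $\mathcal B_1$ has conditional probability at least $\gamma^{1/\gamma}$ at every time $t\ge1$. It therefore occurs at least $\gamma^{1/\gamma}T/2$ times. The sum of $s_1(t)-\mu(t)$ over the times following this configuration is a martingale, and has size $O(T\tau)$. Hence $|\hat V(t)-V(t)|=O(\tau)$ for all $t$. Replacing $\hat V$ by $V$ changes each product in Step 1 by at most $e^{O(r^2)}\tau$.

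For $|w|\le3L$, consider the variables

$$V(t)Z_w(t)-g_w\qquad\text{and}\qquad Z_w(t)-(we_1)^\top\xi(t)-\zeta_w.$$

They are bounded by $e^{O(r^2)}$ and are $\mathcal F_{t+3L}$-measurable. By (6), they have mean zero given $\mathcal F_{t-1}$. Along each residue class of $t$ modulo $3L+1$, they are martingale differences. Their averages thus have absolute value at most $e^{O(r^2)}\tau$.

It remains to bound the average of $\xi(t)$. With $n=T-3L$,

$$(I-A)\sum_{t=1}^n\xi(t)=\sum_{t=1}^n\big(\xi(t+1)-A\xi(t)\big)+\xi(1)-\xi(n+1).$$

The sum on the right is a martingale in each coordinate, and $\|(I-A)^{-1}\|\le1/(2\gamma)$. So the average of $\xi(t)$ has norm $O(\sqrt p\,\tau)$. Since $\|we_1\|\le1$, the proposition follows. ∎

### E. Proof of Theorem 2

*The two networks.* Write $(\mathcal T,\mathcal T')$ for the rooted tree with left subtree $\mathcal T$ and right subtree $\mathcal T'$. Let $\mathcal T_0$ be a single node, and let $\mathcal T_0'$ be a node with one child. Define

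$$\mathcal T_{k+1}=\big((\mathcal T_k,\mathcal T_k),(\mathcal T_k',\mathcal T_k')\big),\qquad \mathcal T_{k+1}'=\big((\mathcal T_k,\mathcal T_k'),(\mathcal T_k,\mathcal T_k')\big).$$

By induction, these rooted trees are not isomorphic: the two subtrees of the root are isomorphic in $\mathcal T'_{k+1}$ but not in $\mathcal T_{k+1}$.

Take $n=\lfloor r/2\rfloor-1$, and attach node 1 to the root of $\mathcal T_n$ or of $\mathcal T_n'$. Call that root node 2, so that $\mathcal B_1=\{1,2\}$. Both networks have $p=5\cdot2^{2n-1}$ nodes, all within distance $r$ of node 1.

The weights depend on a parameter $z$, and the two models are obtained at $z=1/2$. Let $a=1/200$.

- Every self-weight is $6a$, and $a_{12}=a$.
- The edge in each copy of $\mathcal T_0'$ has weight $az$.
- The edge to a left child has weight $a$.
- The edge to a right child in $\mathcal S_l$ has weight $a(1+z^{r+2l})$.

Put $c_i=(1-\sum_ja_{ij})/2$, so that $E[s(t+1)\mid\mathcal F_t]=As(t)$. For complex $|z|\le1$, the off-diagonal entries in a row have absolute sum at most $5a$, and the whole row has absolute sum at most $11a<1/18$. In particular, (A1)–(A3) hold at $z=1/2$.

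To check (A4), put $\varepsilon_l=2^{-r-2l}$. Suppose that the paths to two nodes $i,j$ of the same layer first differ in $\mathcal S_l$, where the path to $i$ turns right. Then

$$\frac{\beta_i}{\beta_j}\ge\frac{1+\varepsilon_l}{\prod_{l'>l}(1+\varepsilon_{l'})}\ge(1+\varepsilon_l)\Big(1-\frac{\varepsilon_l}3\Big)\ge1+\frac{\varepsilon_l}3.$$

Hence $\beta_i-\beta_j\ge(a/2)^r8^{-r}/3\ge10^{-4r}$.

*The likelihoods agree to high order in $z$.* Start from the uniform distribution, and fix any horizon $T$. For a trajectory $y\in\{\pm1\}^{T+1}$ and indeterminates $\theta=(\theta_t)$, let

$$\pi(y;\theta)=\frac12\prod_{t=1}^T\frac{1+y_t(6ay_{t-1}+\theta_{t-1})}{2}.$$

The probability of a trajectory of the whole network is the product, over the nodes $i$, of $\pi(y^i;\sum_{j\ne i}a_{ij}y^j)$.

For a subtree, multiply the factors of its nodes, write $\theta$ for the contribution of its parent, and sum over all trajectories except that of its root. The result $F(y;\theta)$ is a polynomial in $\theta$ and $z$. Joining two subtrees under a new root, with edge weights $a$ and $a'$, corresponds to

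$$(F\star F')(y;\theta)=\sum_{x,x'}\pi(y;\theta+ax+a'x')\,F(x;ay)\,F'(x';a'y).$$

This operation is bilinear over $\mathbb R[z]$. Since $a'\equiv a \pmod{z^r}$, it is commutative modulo $z^r$.

Let $F_k$ and $F_k'$ be the polynomials of $\mathcal T_k$ and $\mathcal T'_k$. They are well defined, because all copies at a given stage lie at the same depth. We claim that $z^{\nu_k}$ divides $F_k-F_k'$, where

$$\nu_0=1,\qquad \nu_{k+1}=\min\{2\nu_k,\ \nu_k+r\}.\tag{18}$$

For $k=0$ this holds because the extra child decouples at $z=0$. For the inductive step, let $\star$ and $\diamond$ be the inner and outer joining operations. Put $G=F_k-F_k'$ and $B=F_k'\star F_k'$. Expanding by bilinearity,

$$F_{k+1}-F_{k+1}'=\big[(F_k'\star G)\diamond B-B\diamond(G\star F_k')\big]+(G\star G)\diamond B-(G\star F_k')\diamond(G\star F_k').$$

After $z^{\nu_k}$ is factored out of $G$, the bracket vanishes modulo $z^r$ by commutativity. The other two terms are divisible by $z^{2\nu_k}$. This proves the claim.

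The sequence (18) doubles until it reaches $r$, and then grows by $r$ at each step. Thus

$$\nu_n\ge r(n-\log_2r)\ge r^2/4\qquad\text{for } r\ge32.$$

The likelihood of trajectories $x,y$ at nodes 1 and 2 is $\pi(x;ay)F_n(y;ax)$ in the first model, and the same expression with $F'_n$ in the second. So the two likelihoods agree modulo $z^{\nu_n}$, for every horizon.

*From order of vanishing to total variation.* Run the Bayes filter with complex $|z|\le1$. For a complex measure $\omega$ of total mass 1 on $\{\pm1\}^p$, let $[\omega]$ be the largest modulus of its integral of a nonconstant monomial $\prod_{i\in\mathcal I}s_i$. Initially $[\omega]=0$.

Suppose that $[\omega]\le1/9$. The predictive weight of an observation $(x,y)\in\{\pm1\}^2$ is

$$\tfrac14\,\omega\big((1+xs_1)(1+ys_2)\big),$$

which is within $1/12$ of $1/4$. After conditioning on this observation,

$$[\omega]\le\frac{1+3/9}{1-3/9}=2.$$

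A transition sends $\prod_{i\in\mathcal I}s_i$ to $\prod_{i\in\mathcal I}(As)_i$, whose coefficients have absolute sum at most $1/18$. After the transition, we again have $[\omega]\le1/9$.

Every predictive weight is therefore analytic on the closed unit disc and within $1/12$ of $1/4$. It is the ratio of two consecutive likelihoods, which do not vanish at $z=0$. The difference of the predictive weights of the two models thus has a zero of order at least $\nu_n$ at the origin, and modulus at most $1/6$ on the disc. By the Schwarz lemma, its modulus at $z=1/2$ is at most $2^{-\nu_n}/6$.

Coupling the observations one time step at a time shows that the two observed laws are within total variation distance

$$(T+1)\,2^{-\nu_n}/3.$$

The argument also applies after any number of unobserved steps, since summing out observations preserves divisibility by $z^{\nu_n}$ and transitions preserve $[\omega]\le1/9$. Letting this number tend to infinity gives the same bound at stationarity.

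For $T<2^{\nu_n}$ the distance is at most $1/3$. The two error probabilities of any estimator then sum to at least $2/3$, which proves the first assertion.

For the second assertion, give the edges to right children weight $a$. The joining operations become commutative, so the bracket vanishes and we can take $\nu_n=2^n\ge\sqrt p/2$. ∎

### F. Proof of Lemma 1

Let $i,j\in\mathcal S_k$ be distinct, and let $l\in\mathcal S_{k-1}$ be a neighbor of $j$. Condition on all edge weights except $a_{lj}$. Then $\beta_i$ is fixed, while $\beta_j$ is affine in $a_{lj}$ with slope $\beta_l\ge\gamma^r$. Hence

$$P\big(|\beta_i-\beta_j|<\gamma^{5r}\big)\le2\gamma^{3r}.$$

A union bound over at most $p^2/2\le\gamma^{-2r}/2$ pairs completes the proof. ∎
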